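# Probabilities from Refutations: The Long-Run Beliefs of Rule-Based Reasoners

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent predicts a binary outcome by weighing deterministic if–then rules, and learns only by discarding each rule at its first counterexample. She is neutral: every rule starts with the same weight as the rule with the opposite conclusion. We ask what she comes to believe in a noisy world. With *iid* data, noise bounded away from zero, and a finiteness condition, the rate at which her rules lose weight equals the long-run average factor by which she multiplies log odds, and this factor is at least one. If the outcome is a biased coin and her log odds converge to a finite constant, her limiting odds are the true odds raised to a power $\alpha\ge1$. Every such power occurs, including one. In the finite framework of Gilboa, Samuelson and Schmeidler, a single neutral weighting of finite-memory rules learns, in mean, the conditional probabilities of every stationary ergodic process of positive entropy. Given any positive initial weight, these rules displace every Bayesian prior, as well as case-based reasoning whose period-$t$ weight is $O(t^{-1-\eta})$ for some $\eta>0$.

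## 1 Introduction

Where do probabilistic beliefs come from? Gilboa, Samuelson and Schmeidler [7], hereafter GSS, study an agent who distributes weight over conjectures, drops those that the data contradict, and predicts by a weighted vote of the rest. Bayesian, case-based and rule-based reasoning differ only in the conjectures they use. GSS give conditions under which a diffuse Bayesian prior loses its share of the vote. Their larger aim is to understand when such reasoning produces probabilistic beliefs, and which ones. They leave aside whether it performs well.

There is reason for pessimism. Consider an analyst who predicts loan defaults with rules such as "a borrower with this kind of record always repays." If default is never certain and never impossible, all such rules are false. The analyst keeps no tallies: a rule that was right a thousand times and wrong once is treated like a rule that was never right. In time she is left with rules so narrow that they have hardly been tested. Why should their vote track a probability? And why should a contest that rewards conjectures for escaping tests favor an accurate mode of reasoning?

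This paper shows that the survival of rule-based reasoning and its accuracy are governed by the same number. We consider binary outcomes and a *neutral* agent, who gives "if $C$ then 1" and "if $C$ then 0" equal weight. Whatever she comes to believe is therefore due to refutation.

We first take *iid* data, with outcome probabilities bounded away from 0 and 1, and allow any class of rules and any neutral weights. Provided expected log weights are finite, the agent's expected log odds are a similarity-weighted sum of true log odds. The long-run average of the total similarity is the exponent at which her rules lose weight, and it is at least one (Proposition 1). If the outcome is a biased coin and her log odds converge to a finite constant, the conclusion takes a simple form (Proposition 2): for some $\alpha\ge1$,

$$\text{weight of the applicable rules}=t^{-\alpha+o(1)},\qquad \text{limiting odds}=(\text{true odds})^{\alpha}.$$

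Among such modes of reasoning, the one that outlasts the others is thus the most accurate.

We then show that each $\alpha\ge1$ is attained by one credence function across a large class of stationary environments (Proposition 3). The case $\alpha=1$ yields the true probabilities. With finitely many characteristics, as in GSS, it does so for every stationary ergodic process of positive entropy. These rules also take over from any Bayesian prior, and from case-based reasoning whose weight is $O(t^{-1-\eta})$ (Proposition 4). The agent ceases to be Bayesian, and yet comes to agree with a Bayesian who knows the data generating process.

The closest work in this framework is by Gayer and Gilboa [5], who show that theories displace analogies when reality is simple, and by Gilboa and Samuelson [6], who show that an agent who treats all theories that fit the data alike learns ineffectively. Here no conjecture need be true, and none is probabilistic.¹ That stationary processes can be learned by *some* method is classical (Ornstein [12]; Morvai, Yakowitz and Algoet [11]). Our contribution is that neutral refutation suffices, together with the law that ties its accuracy to its survival.

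Section 2 describes the framework. Section 3 relates beliefs to the loss of weight, and Section 4 turns to learning. Section 5 concludes, and the Appendix contains the proofs of the propositions.

¹ Retaining all hypotheses consistent with the data is Mitchell's [10] version-space method. Prediction from patterns that have never occurred appears in data compression [3]. Manoj and Srebro [9] show that the single shortest program fitting noisy data is not consistent. Some estimators that fit noisy data exactly are consistent [1, 4], but they work by averaging observed outcomes.

## 2 The Framework

### 2.1 The Environment

In each period $t=0,1,\ldots$ the agent sees a characteristic $x_t\in X$ and predicts an outcome $y_t\in\{0,1\}$. The set $X$ is a measurable space; it is finite in Section 4.4. A state $\omega$ lists all characteristics and outcomes. The history is $h_t=(x_0,y_0,\ldots,x_{t-1},y_{t-1},x_t)$.

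A *conjecture* is a set of states. A *credence function* $\varphi$ is a finite measure on conjectures, fixed once and for all. A conjecture *predicts* $y$ at $h_t$ if it contains states compatible with $h_t$ and all of these have $y_t=y$. Let $W_t^y$ be the weight of the conjectures that predict $y$. The agent's *belief* and *log odds* are

$$b_t=\frac{W_t^1}{W_t^0+W_t^1},\qquad \ell_t=\log\frac{W_t^1}{W_t^0},$$

with $b_t=1/2$ if both weights vanish. She ranks outcome 1 above outcome 0 when $b_t>1/2$. If all her conjectures are single states, she is *Bayesian*, and $b_t$ is her posterior probability (GSS, Lemma 1).

### 2.2 Rules and Neutrality

The *association rule* with antecedent $C\subset X$ and conclusion $y$ is the conjecture

$$R(C,y)=\{\omega\mid \text{for all } t,\ x_t\in C \text{ implies } y_t=y\}.$$

Let $(C_\theta)_{\theta\in\Theta}$ be any family of antecedents for which $\{(\theta,x)\mid x\in C_\theta\}$ is measurable, and let $w$ be a finite measure on $\Theta$. The associated *neutral* credence function weights both the rules $R(C_\theta,0)$ and the rules $R(C_\theta,1)$ according to $w$.

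For a characteristic $x$ and a finite set $S\subset X$, define

$$G(x,S)=w\{\theta\mid x\in C_\theta,\ C_\theta\cap S=\varnothing\}.$$

If the current characteristic is $x$, the weight behind outcome $y$ is

$$W_t^y(x)=G\big(x,\{x_s\mid s<t,\ y_s\ne y\}\big). \tag{1}$$

We write $\ell_t(x)$ for the corresponding log odds.

Some restriction of this kind is needed to give our question content. The construction in Proposition 1 of GSS can write the predictions of any statistical procedure into the initial weights. Under neutrality, the vote at every $x$ is tied until a rule has been refuted.

### 2.3 How Slowly Can Weight Be Lost?

**Lemma 1** *Let $\varphi$ be any credence function, with total weight $\|\varphi\|$. If $0<\delta\le\Pr(y_t=1\mid h_t)\le1-\delta$ at all histories, then*

$$\sum_t E\,(W_t^0+W_t^1)\le\|\varphi\|/\delta .$$

**Proof.** A conjecture counted in $W_t^{1-y_t}$ is refuted in period $t$ and is never counted again. Hence $\sum_tW_t^{1-y_t}\le\|\varphi\|$. Moreover, $E(W_t^{1-y_t}\mid h_t)\ge\delta(W_t^0+W_t^1)$. ■

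In such a world, a mode of reasoning whose weight declines as $t^{-\alpha}$ must have $\alpha\ge1$. We now ask what is special about the modes at this boundary.

## 3 What Does a Rule-Based Reasoner Believe?

### 3.1 Assumptions

**Assumption 1** *The pairs $(x_t,y_t)$ are iid, $x_t$ has distribution $P$, and $\Pr(y_t=1\mid x_t)=p(x_t)$, where $\delta\le p\le1-\delta$ for some $\delta>0$.*

Let $\lambda(z)=\log\frac{p(z)}{1-p(z)}$ denote the true log odds at $z$.

To measure the loss of weight, draw $z_1,z_2,\ldots$ independently from $P$ and set

$$G_n(x)=G(x,\{z_1,\ldots,z_n\}),\qquad \psi_x(n)=E\log\frac{G_0(x)}{G_n(x)}.$$

Thus $G_n(x)$ is the weight left behind an outcome after $n$ random observations of its opposite. We call $x$ *regular* if $G_0(x)>0$ and $\psi_x(n)<\infty$ for all $n$. The limit of $\psi_x(n)/\log n$, when it exists, is the *withering rate* at $x$. It does not depend on $p$.

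The rules also induce a notion of similarity: $z$ is similar to $x$ to the extent that a counterexample at $z$ damages the rules that apply at $x$.² For $\beta\in[0,1]$, let $g_\beta=p^\beta(1-p)^{1-\beta}$. Form $S_n^\beta$ by retaining each $z_i$, $i\le n$, independently with probability $g_\beta(z_i)$. These sets interpolate between the observations with outcome 0 and those with outcome 1. For $t\ge1$, define

$$s_t(x,z)=t\int_0^1 g_\beta(z)\,E\log\frac{G(x,S_{t-1}^\beta)}{G(x,S_{t-1}^\beta\cup\{z\})}\,d\beta,\qquad a_t(x)=\int s_t(x,z)\,P(dz). \tag{2}$$

The similarity $s_t$ depends on the environment as well as on the rules. It is nonnegative, and it vanishes unless antecedents of positive total weight contain both $x$ and $z$.

² Tenenbaum and Griffiths [16] derive similarity by averaging over rules in a Bayesian model of concept learning.

### 3.2 Result

**Proposition 1** *Let $\varphi$ be neutral, let Assumption 1 hold, and let $x$ be regular.*

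*(i) For every $t\ge1$,*
$$E\,\ell_t(x)=\int s_t(x,z)\,\lambda(z)\,P(dz).$$

*(ii) The sequences*
$$\frac1{\log T}\sum_{t=1}^T\frac{a_t(x)}{t}\qquad\text{and}\qquad\frac{\psi_x(T)}{\log T}$$
*have the same lower limit and the same upper limit as $T\to\infty$.*

*(iii) Outside a $P$-null set of characteristics $x$, this lower limit is at least 1.*

In expectation, the agent averages the true log odds over similar characteristics and multiplies the result by $a_t(x)$. In particular, if $p$ is constant, then $E\,\ell_t(x)=a_t(x)\lambda$, so that $a_t(x)$ measures overconfidence. Part (ii) says that overconfidence, averaged over logarithmic time, is the withering rate. For constant $p\ne1/2$ and in this average sense, the agent is underconfident at almost no regular $x$, and she is unbiased if and only if the withering rate is 1.

To see why the boundary case gives the truth, let $p$ be constant and fix an antecedent that has occurred $n$ times. The rule concluding 1 has survived with probability $p^n$, and its opposite with probability $(1-p)^n$. If all "ages" $n$ carry equal weight among the antecedents that now apply, the expected votes stand in the ratio

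$$\frac{\sum_{n\ge0} p^n}{\sum_{n\ge0}(1-p)^n}=\frac p{1-p}.$$

Young rules are too evenly divided, old ones are too one-sided, and the errors cancel. Keeping the ages in balance requires an undiminished supply of ever narrower rules. A finite stock of credence can only just provide this in the limit. Any greater preference for general rules favors the old ones, and the same preference uses up the stock sooner.

**Example 1** Let $P$ be uniform on $X=[0,1]$, let $x$ be interior, and let the antecedents be the intervals $[a,b]$. Let $U_n$ and $V_n$ be the distances from $x$ to the nearest sample point, or endpoint, on each side, and let $M_n=\min(U_n,V_n)$. The logarithm of each of these three variables has expectation $-\log n+O(1)$.

If all intervals are weighted equally, then $G_n(x)=U_nV_n$ and the withering rate is 2. Facing a constant $p$, this seemingly impartial agent doubles the true log odds on average.

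Suppose instead that intervals of length $l$ have density $1/(l\log^2(e/l))$. The total weight is finite, and the intervals of length at most $M_n$ give

$$G_n(x)\ge\int_0^{M_n}\frac{dl}{\log^2(e/l)}\ge\frac{M_n}{2\log^2(2e/M_n)}.$$

Together with part (iii), this shows that the withering rate is 1 at almost every $x$. This agent is unbiased on average. ■

### 3.3 When Beliefs Settle Down

Proposition 1 allows beliefs to fluctuate forever. If they converge, we can dispense with expectations, time averages and regularity. Convergence of $\ell_t$ is understood to require that both weights be positive with probability tending to one.

**Proposition 2** *Let $\varphi$ be neutral and fix $P$. The following holds for $P$-almost every $x$. Suppose that Assumption 1 holds with a constant $p\ne1/2$, and that $\ell_t(x)$ converges in probability to a finite constant $\ell$. Then there is $\alpha\ge1$ such that*

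$$\ell=\alpha\log\frac p{1-p}$$

*and, in probability,*

$$-\frac{\log G_n(x)}{\log n}\to\alpha,\qquad-\frac{\log W_t^y(x)}{\log t}\to\alpha\quad(y=0,1).$$

Since $G_n(x)$ does not involve $p$, neither does $\alpha$. Whatever her rules, the agent's limiting belief is therefore³

$$F_\alpha(p)=\frac{p^\alpha}{p^\alpha+(1-p)^\alpha}.$$

**Corollary 1** *Let finitely many neutral credence functions satisfy the conclusions of Proposition 2 at the same $x$ and $p$. Under any combination of them with positive coefficients, the belief converges in probability to the one among their limits that is closest to $p$.*

**Proof.** Components whose exponent is not the smallest have vanishing relative weight behind each outcome. The remaining components share the same limit, and $|F_\alpha(p)-p|$ is increasing in $\alpha\ge1$. ■

³ This is Karmarkar's [8] probability weighting function. Here its form is derived, and its parameter is restricted.

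## 4 Learning the Probabilities

We now show that every $\alpha\ge1$ occurs, even when the outcome depends arbitrarily on the characteristic and the data are not independent.

### 4.1 Assumptions

Let a characteristic be an infinite list of attributes, $x=(x^1,x^2,\ldots)$, with values in a finite set $Z$, $|Z|\ge2$. Write $x[k]$ for the word formed by the first $k$ attributes. The process is indexed by all integers, and the agent observes it from period 0.

**Assumption 2** *The process $(x_t,y_t)$ is stationary, and for some measurable $p:X\to[0,1]$,*
$$\Pr\big(y_t=1\mid x_t,(x_s,y_s)_{s<t}\big)=p(x_t).$$

**Assumption 3** *Whenever $k_t/\log t\to\infty$,*
$$\Pr\big(x_s[k_t]=x_t[k_t]\text{ for some }0\le s<t\big)\to0.$$

The second part of Assumption 2 is automatic if past observations are among the attributes. Assumption 3 says that situations, described in enough detail, are rarely repeated. It holds for *iid* characteristics if no word of length $k$ has probability above $\gamma^k$, for some $\gamma<1$. Some such condition is needed, since a characteristic that has been seen with both outcomes refutes every rule that applies to it.

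### 4.2 Weights of Credence

An antecedent of *depth* $m\ge1$ fixes the first $m$ attributes and restricts the first $L_m=m^6$. It is given by a nonempty set $C$ of words of length $L_m$ that share their first $m$ letters, and it holds at $x$ if $x[L_m]\in C$. There are $J_m=|Z|^{L_m-m}$ words with a given beginning.

For $\alpha\ge1$, let $\varphi^\alpha$ give each of the two rules with antecedent $(m,C)$ the weight

$$e^{-m^4}\int_0^1q^{|C|}(1-q)^{J_m-|C|}\,q^{\alpha-2+1/m}\,dq. \tag{3}$$

One may think of choosing a degree of generality $q$ and then including each word independently with probability $q$. The total weight is at most $2\sum_m m|Z|^me^{-m^4}<\infty$.

The credence function $\varphi^\alpha$ is neutral. Moreover, the weight of a rule depends only on its depth and on the number of words it covers, and not on which words these are.

### 4.3 Result

**Proposition 3** *Fix $\alpha\ge1$ and let the credence function be $\varphi^\alpha$. In every environment satisfying Assumptions 2 and 3,*

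$$E\,\big|b_t-F_\alpha(p(x_t))\big|\to0.$$

*On the event $0<p(x_t)<1$, moreover, $-\log W_t^y/\log t\to\alpha$ in probability for $y=0,1$. In particular, under $\varphi^1$ we have $E|b_t-p(x_t)|\to0$.*

No single rule records a frequency, but the population of rules does. A rule of generality $q$ escapes $D$ distinct adverse observations with probability $(1-q)^D$. Integrating over $q$ leaves a weight of order $D^{-\alpha-1/m}$. Under $\varphi^1$, each depth is thus somewhat overconfident and withers correspondingly fast. It gives way to a greater depth, which is less overconfident and attends to more attributes. The agent does not schedule these changes. They result from refutation.

If the attributes are independent and uniform, the periods are *iid*, and $p$ is constant, then by symmetry the distribution of $\ell_t(x)$ does not depend on $x$. Proposition 3 then gives convergence at every $x$. Hence the limits allowed by Proposition 2 are exactly those that occur.

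### 4.4 When Will Rules Prevail?

We return to the setting of GSS, in which $X$ is finite. Let $Z=X\times\{0,1\}$ and use the recent past as the list of attributes:

$$\tilde x_t=\big((x_t,y_{t-1}),(x_{t-1},y_{t-2}),\ldots\big).$$

The word $\tilde x_t[L_m]$ is determined by $h_t$ once $t\ge L_m$. A rule of depth $m$ is now the finite-memory conjecture

$$\{\omega\mid\text{for all }t\ge L_m,\ \tilde x_t[L_m]\in C\text{ implies }y_t=y\},$$

and $\varphi^\alpha$ weights these countably many conjectures by (3).

The agent may also use the *case-based* conjectures of GSS,

$$A_{i,t,x,z}=\{\omega\mid x_i=x,\ x_t=z,\ y_i=y_t\},\qquad i<t,$$

each of which can make a prediction only in period $t$.

**Proposition 4** *Let $X$ be finite, and let*

$$\varphi=\varphi_B+\varphi_{CB}+\sum_{j=1}^I\varepsilon_j\varphi^{\alpha_j},\qquad 1=\alpha_1<\cdots<\alpha_I,\quad\varepsilon_j>0.$$

*Here $\varphi_B$ is any Bayesian credence function, and $\varphi_{CB}$ is a case-based one with $\sum_{i,x,z}\varphi_{CB}(\{A_{i,t,x,z}\})=O(t^{-1-\eta})$ for some $\eta>0$. Either may be zero. Then, for every stationary ergodic distribution $\mu$ of $(x_t,y_t)$ with positive entropy rate,*

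$$E_\mu\big|b_t-\mu(y_t=1\mid h_t)\big|\to0.$$

*Moreover, the share of $W_t^0+W_t^1$ held by Bayesian and case-based conjectures tends to zero in probability.*

Positive entropy means only that the next observation is not determined by the infinite past. No Markov or mixing condition is imposed. The condition on $\varphi_{CB}$ covers the weights $t^{-2}$ used in Section 4.3 of GSS.

The prior may be misspecified, or it may be $\mu$ itself. It loses its influence in either case, and its departure costs the agent nothing in the limit. Her chance of predicting wrongly approaches that of an observer who knows $\mu$.

## 5 Concluding Remarks

### 5.1 Probabilities Without a Prior

GSS show that Bayesian reasoning can be fragile. Proposition 4 shows that probabilistic beliefs need not share its fate, since refutation can produce them from rules that mention no probabilities. For an agent covered by Proposition 2, the model also links two separate features of reasoning. The speed at which her applicable rules lose weight determines the exponent by which she distorts odds.

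### 5.2 Limitations

Propositions 1 and 2 concern *iid* data and rules with a single conclusion. We do not claim that accuracy and survival go together for arbitrary conjectures. Propositions 3 and 4 allow dependent data, but concern the particular weights (3), and they give no rate of convergence. Proposition 4 does not cover processes of zero entropy, or case-based weights as persistent as $1/(t\log^2t)$.

## 6 Appendix: Proofs

### 6.1 Proof of Proposition 1

Let $\xi(S)=\log[G(x,\varnothing)/G(x,S)]$. This is nonnegative and nondecreasing in $S$. Define

$$\Psi_t(\beta)=E\,\xi(S_t^\beta),\qquad\Delta_{t,\beta}(z)=E\big[\xi(S_{t-1}^\beta\cup\{z\})-\xi(S_{t-1}^\beta)\big].$$

Then $0\le\Psi_t(\beta)\le\psi_x(t)<\infty$, and $s_t(x,z)=t\int_0^1g_\beta(z)\Delta_{t,\beta}(z)\,d\beta$.

**(i)** The past characteristics with outcome 0 are distributed as $S_t^0$, and those with outcome 1 as $S_t^1$. By (1), $E\,\ell_t(x)=\Psi_t(1)-\Psi_t(0)$.

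We differentiate in $\beta$, as in Russo's formula [15]. Given $z_1,\ldots,z_t$, the expectation of $\xi(S_t^\beta)$ is a multilinear polynomial in the retention probabilities $g_\beta(z_i)$. Its $i$th partial derivative is the expected increase in $\xi$ from adding $z_i$ to the other retained points. This lies between 0 and the integrable variable $\xi(\{z_1,\ldots,z_t\})$. Also, $\partial g_\beta/\partial\beta=g_\beta\lambda$ is bounded. The chain rule, Fubini's theorem and the symmetry of the $t$ draws give

$$\Psi_t(1)-\Psi_t(0)=t\int_0^1\!\!\int g_\beta(z)\lambda(z)\Delta_{t,\beta}(z)\,P(dz)\,d\beta,$$

which is (i).

**(ii)** Conditioning on the last draw gives $\Psi_t(\beta)-\Psi_{t-1}(\beta)=\int g_\beta\Delta_{t,\beta}\,dP$. Integrating over $\beta$ and summing over $t$, we obtain

$$\sum_{t=1}^T\frac{a_t(x)}t=\int_0^1\Psi_T(\beta)\,d\beta.$$

Since $g_\beta\ge\delta$, the set $S_T^\beta$ can be coupled to contain a set in which each draw is retained with probability $\delta$, regardless of its value. With $N$ binomial with parameters $T$ and $\delta$, it follows that

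$$\Pr(N\ge\delta T/2)\;\psi_x(\lfloor\delta T/2\rfloor)\le\Psi_T(\beta)\le\psi_x(T).$$

The probability tends to 1. The sequence $\lfloor\delta T/2\rfloor$ runs through all large integers, and its logarithm is asymptotic to $\log T$. This proves (ii).

**(iii)** We have

$$\sum_{n\ge0}\int E\,G_n(x)\,P(dx)=\int\sum_{n\ge0}P(C_\theta)\big(1-P(C_\theta)\big)^n\,w(d\theta)\le w(\Theta).$$

For $P$-almost every $x$, the sequence $E\,G_n(x)$ is therefore summable. It is also nonincreasing, so that

$$n\,E\,G_n(x)\to0. \tag{4}$$

By Jensen's inequality, $\psi_x(n)\ge\log G_0(x)-\log E\,G_n(x)$, which exceeds $\log n$ for large $n$. ■

### 6.2 Proof of Proposition 2

Take any $x$ satisfying (4), whose proof did not use regularity. By symmetry, assume that $\rho=p/(1-p)>1$. Let $\xi_n=-\log G_n(x)$, and let $(\xi'_n)$ be an independent copy of this sequence. Given that $n$ of the first $t$ outcomes equal 1, $\ell_t(x)$ is distributed as $\xi'_n-\xi_{t-n}$.

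Among the integers within $t^{2/3}$ of $pt$, choose $n_t$ to minimize the conditional expectation of $\min\{1,|\ell_t(x)-\ell|\}$, counting an undefined value as 1. The number of 1's lies in this range with probability tending to one, so the minimum tends to zero. With $j_t=t-n_t$, we thus have

$$\xi'_{n_t}-\xi_{j_t}\to\ell\quad\text{in probability}. \tag{5}$$

Let $M(n)$ be the smallest median of $\xi_n$, and put $M(s)=M(\lfloor s\rfloor)$ for real $s$. The function $M$ is nondecreasing, and it is finite by (5). By independence, each of the events

$$\{\xi'_{n_t}\ge M(n_t),\ \xi_{j_t}\le M(j_t)\},\qquad\{\xi'_{n_t}\le M(n_t),\ \xi_{j_t}\ge M(j_t)\}$$

has probability at least $1/4$. Hence (5) implies

$$M(n_t)-M(j_t)\to\ell. \tag{6}$$

Similarly, for $\varepsilon>0$,

$$\tfrac12\Pr\big(\xi'_{n_t}>M(n_t)+\varepsilon\big)\le\Pr\big(\xi'_{n_t}-\xi_{j_t}>M(n_t)-M(j_t)+\varepsilon\big)\to0,$$

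and the lower tail is treated in the same way. Thus

$$\xi_{n_t}-M(n_t)\to0\quad\text{in probability}. \tag{7}$$

Fix $1<\kappa<\rho<\kappa'$. Choose $c$ with $\kappa/p<c<1/(1-p)$ and let $t=\lceil cs\rceil$. For large $s$ we have $j_t\le s$ and $n_t\ge\kappa s$, so that (6) gives $M(\kappa s)-M(s)\le\ell+o(1)$. Choosing instead $1/(1-p)<c<\kappa'/p$ gives $M(\kappa's)-M(s)\ge\ell-o(1)$. Summing along geometric progressions and using monotonicity, we find

$$\frac\ell{\log\kappa'}\le\liminf_{s\to\infty}\frac{M(s)}{\log s}\le\limsup_{s\to\infty}\frac{M(s)}{\log s}\le\frac\ell{\log\kappa}.$$

Letting $\kappa$ and $\kappa'$ tend to $\rho$ shows that $M(s)/\log s\to\alpha:=\ell/\log\rho$.

Every large $n$ lies between some $n_t$ and $n_{t'}$, with $t$ and $t'$ within constant factors of $n$. Since $\xi_n$ is nondecreasing, (7) gives $\xi_n/\log n\to\alpha$ in probability. By (4) and Markov's inequality, $\Pr(\xi_n\ge\log n)\to1$, so $\alpha\ge1$. Finally, given that $n$ past outcomes differ from $y$, the weight $W_t^y(x)$ is distributed as $G_n(x)$. As $n/t$ converges in probability to a positive constant, $-\log W_t^y(x)/\log t\to\alpha$. ■

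### 6.3 Proof of Proposition 3

We use three standard facts.

- If a transformation preserves a probability measure, its first-return map to a set of positive measure preserves the restriction of the measure to that set [14].
- If $e_1,e_2,\ldots$ is stationary and nonnegative, then $\Pr(\sup_n n^{-1}\sum_{j\le n}e_j>\varepsilon)\le E e_1/\varepsilon$. This is the maximal ergodic inequality [14].
- A sum of $n$ martingale differences bounded by 1 exceeds $\varepsilon n$ in absolute value with probability at most $2e^{-\varepsilon^2n/2}$. This is Azuma's inequality [2].

We also need a counting bound.

**Lemma 2** *Let $(u_s,v_s)$ be a stationary finite-valued process, with $u_s$ taking at most $J$ values. Let $N$ be the number of periods $s\in\{-r,\ldots,-1\}$ with $u_s=u_0$, and let $V$ be the set of values of $v_s$ in those periods. For every $n>0$, each of the events*

$$\{N+1\le n\},\qquad\{v_0\notin V,\ |V|+1\le n\}$$

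*has probability at most $Jn/(r+1)$.*

**Proof.** Denote either event by $H_r$. It shrinks as $r$ grows, so $(r+1)\Pr(H_r)\le\sum_{j=0}^r\Pr(H_j)$. By stationarity, this sum is the expected number of periods $j\in\{0,\ldots,r\}$ at which the event occurs relative to the data from periods $0,\ldots,j-1$. Each such period raises by one the count, $N$ or $|V|$, belonging to its value of $u$. There are therefore at most $n$ such periods for each value. ■

For use in Proposition 4, we allow the rules of depth $m$ to be applied and tested only from a fixed period $d_m\le L_m$ onwards. Proposition 3 is the case $d_m=0$. Write $p_1=p$ and $p_0=1-p$. The letters $c$ and $K$ denote positive constants that depend only on $\alpha$.

**Step 1: The weight of one depth.** By stationarity, relabel the periods so that the current period $t$ becomes period 0. If $t<d_m$, depth $m$ contributes nothing. Otherwise its rules have been tested in periods $-r,\ldots,-1$, where $r=t-d_m$.

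Call $s<0$ a *match* if $x_s[m]=x_0[m]$. Let $D_m^y$ be the number of distinct words $x_s[L_m]$ among the matches $s\ge-r$ with $y_s=y$. A rule of depth $m$ with conclusion $y$ predicts $y$ exactly when $C$ contains the current word $x_0[L_m]$ and none of the $D_m^{1-y}$ adverse words. If the current word is itself adverse, the total weight $w_m^y$ of such rules is zero. Otherwise, summing (3) gives

$$w_m^y=e^{-m^4}\int_0^1q(1-q)^{D_m^{1-y}}q^{\alpha-2+1/m}\,dq=e^{-m^4}\,B\big(\alpha+\tfrac1m,\ D_m^{1-y}+1\big), \tag{8}$$

where $B$ is the beta function. By Stirling's formula, uniformly in $a\in[\alpha,\alpha+1]$,

$$c\le n^aB(a,n)\le K\ \text{ for all }n\ge1,\qquad n^aB(a,n)\to\Gamma(a)\ \text{ as }n\to\infty. \tag{9}$$

**Step 2: The leading depth.** Let $f(m)=m^4+(\log t)/m$, and let $k=k(t)$ minimize $f$ over the positive integers. Then $k\sim(\frac14\log t)^{1/5}$ and $f(k)=O((\log t)^{4/5})$. Hence

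$$Q_t:=t^{-\alpha}e^{-f(k)}=t^{-\alpha-o(1)}.$$

The function $f$ is convex, and its second difference at $j\ge2$ is at least $12j^2$. Therefore $f(m)-f(k)\ge12(m-1)^2$ if $m\ge k+2$, and $f(m)-f(k)\ge12(k-1)^2$ if $m\le k-2$. In both cases,

$$f(m)-f(k)\ge3\max(m,k)^2. \tag{10}$$

Call the depths $k-1$, $k$ and $k+1$ *central*. Let $R^y$ be the sum of $w_m^y$ over all other depths.

**Step 3: The other depths are negligible.** By (8), $w_m^y\le e^{-m^4}$. The depths with $L_m>t/2$ thus contribute $O(\exp(-(t/2)^{2/3}))=o(Q_t)$.

For each remaining depth, $r+1\ge t/2$. Apply the second bound of Lemma 2 with

$$u_s=(x_s[m],y_s),\qquad v_s=x_s[L_m],\qquad n=\frac t{k\,m^2|Z|^m}.$$

The exceptional event has probability at most $4/(km^2)$, so the union of these events has probability at most $8/k\to0$. Outside this union, each such depth has either $w_m^{1-y_0}=0$ or $D_m^{y_0}+1>n$. By (8) and (9),

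$$w_m^{1-y_0}\le K\,t^{-\alpha}e^{-f(m)}\big(k\,m^2|Z|^m\big)^{\alpha+1}.$$

By (10), the sum of these bounds over the non-central depths is at most

$$KQ_t\sum_{m\ge1}e^{-3\max(m,k)^2}\big(k\,m^2|Z|^m\big)^{\alpha+1}=o(Q_t).$$

Thus $R^{1-y_0}/Q_t\to0$ in probability.

For fixed $y$, the weight $R^y$ is determined by $x_0$ and the past. Assumption 2 therefore gives, for every $\varepsilon>0$,

$$E\big[p_{1-y}(x_0)\,\mathbf 1\{R^y>\varepsilon Q_t\}\big]=\Pr\big(R^y>\varepsilon Q_t,\ y_0=1-y\big)\to0.$$

It follows that

$$R^y/Q_t\to0\quad\text{in probability on the event }p_{1-y}(x_0)>0. \tag{11}$$

**Step 4: The central depths record the probability.** This step adapts the method of matching past contexts in [11]. Let $m=k+i$ for a fixed $i\in\{-1,0,1\}$. Then $m\to\infty$, $L_m/\log t\to\infty$, and $r\ge t/2$ for large $t$.

Let $N$ be the number of matches in $\{-r,\ldots,-1\}$. By the first bound of Lemma 2, with probability at least $1-2/k$,

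$$N+1>\frac t{k|Z|^m}=t^{1-o(1)}. \tag{12}$$

Let $\sigma$ shift the time origin to the most recent match. On each of the finitely many sets $\{x_0[m]=u\}$ this is a first-return map, so $\sigma$ preserves the distribution of the process. Set $\bar p_m=E(p(x_0)\mid x_0[m])$, which is invariant under $\sigma$, and define

$$e=|p(x_0)-\bar p_m|,\qquad e'=\mathbf 1\{x_s[L_m]=x_0[L_m]\text{ for some }-t\le s<0\}.$$

We have $Ee\to0$ by the martingale convergence theorem, and $Ee'\to0$ by Assumption 3. By the maximal ergodic inequality,

$$\frac1N\sum_{j=1}^N(e+e')\circ\sigma^j\to0\quad\text{in probability}. \tag{13}$$

Next let $\zeta_j=(y_0-p(x_0))\circ\sigma^j$. The variables $\zeta_1,\zeta_2,\ldots$ are determined by $x_0$ and the past, so Assumption 2 gives $E(\zeta_0\mid\zeta_1,\zeta_2,\ldots)=0$. Since the sequence $(\zeta_j)$ is stationary, $\zeta_n,\ldots,\zeta_1$ are martingale differences in this order, for every $n$. Summing Azuma's bound over $n\ge\sqrt t$ and using (12), we obtain $N^{-1}\sum_{j=1}^N\zeta_j\to0$ in probability.

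The proportion of 1's among the $N$ matches differs from $p(x_0)$ by at most

$$\Big|\frac1N\sum_{j=1}^N\zeta_j\Big|+\frac1N\sum_{j=1}^Ne\circ\sigma^j+e,$$

which tends to zero in probability. If the $j$th match repeats a word seen earlier in the sample, then $e'\circ\sigma^j=1$. By (13), such matches form a vanishing proportion. Hence

$$D_m^y/N\to p_y(x_0)\quad\text{in probability},\qquad y=0,1. \tag{14}$$

With probability tending to one, $e'=0$, and then (8) applies to both outcomes. Combining (8), (9), (12) and (14) with $1/m\to0$ gives

$$\frac{w_m^1}{w_m^0+w_m^1}\to F_\alpha(p(x_0))\quad\text{in probability}. \tag{15}$$

Here we use the limit in (9) when $0<p(x_0)<1$, and the bounds in (9) when $p(x_0)$ is 0 or 1.

**Step 5: Conclusion.** The belief generated by the three central depths together is a weighted average of their separate beliefs, so it also satisfies (15). Since $D_k^y\le t$, (8) and (9) show that, with probability tending to one,

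$$W_t^y\ge w_k^y\ge c\,Q_t=t^{-\alpha-o(1)},\qquad y=0,1. \tag{16}$$

If $0<p(x_0)<1$, then by (11) and (16) the other depths change each weight by a vanishing fraction. If $p(x_0)=1$, this remains true of the weight behind 0, while additional weight behind 1 only moves $b_t$ closer to 1. The case $p(x_0)=0$ is symmetric. Thus $b_t-F_\alpha(p(x_0))\to0$ in probability, and by boundedness also in mean.

Finally, on the event $p_{1-y}(x_0)>0$, (9), (12) and (14) bound each central weight $w_m^y$ by $t^{-\alpha+o(1)}$ in probability. With (11) and (16), this gives

$$-\frac{\log W_t^y}{\log t}\to\alpha\quad\text{in probability on the event }p_{1-y}(x_0)>0. \tag{17}$$

■

### 6.4 Proof of Proposition 4

We use two theorems on a finite-valued stationary ergodic process with entropy rate $H$.

- The probability of the realized block of length $t$ is $e^{-t(H+o(1))}$ almost surely (Shannon–McMillan–Breiman; see [14]).
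- If $\tau_L$ is the distance back to the previous occurrence of the latest block of length $L$, then $L^{-1}\log\tau_L\to H$ almost surely (Ornstein and Weiss [13]; see [11, Section III.A] for this form).

Extend $\mu$ to a two-sided process. Then $\tilde x_t$ records $x_t$ and the entire past, so $(\tilde x_t,y_t)$ satisfies Assumption 2 with $p(\tilde x_t)=\mu(y_t=1\mid\tilde x_t)$. By stationarity and martingale convergence,

$$E\big|p(\tilde x_t)-\mu(y_t=1\mid h_t)\big|\to0. \tag{18}$$

The process $(x_t,y_{t-1})$ is stationary and ergodic, with the same entropy rate $H>0$ as $(x_t,y_t)$. If $k_t/\log t\to\infty$, the Ornstein–Weiss theorem gives $\Pr(\tau_{k_t}\le t)\to0$, which is Assumption 3. The argument of Section 6.3, with $d_m=L_m$, therefore applies to each $\varphi^{\alpha_j}$.

The Bayesian component defines a finite measure $\nu$ on states, and its weight in period $t$ is $\nu(h_t)$. The histories with $\nu(h_t)>t\mu(h_t)$ have total $\mu$-probability at most $\|\varphi_B\|/t$. By the Shannon–McMillan–Breiman theorem, $\nu(h_t)\le te^{-tH/2}$ with probability tending to one. The case-based weight is $O(t^{-1-\eta})$ by assumption.

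By (16), the component $\varepsilon_1\varphi^1$ puts weight at least $t^{-1-o(1)}$ behind each outcome, with probability tending to one. The Bayesian and case-based share therefore vanishes. By (17), on the event $p_{1-y}(\tilde x_t)>0$, the weight that $\varphi^{\alpha_j}$ puts behind $y$ is also negligible in comparison, for each $j\ge2$.

On that event, then, the weight behind $y$ is the weight supplied by $\varepsilon_1\varphi^1$, up to a factor that tends to 1 in probability. Off that event, $y$ is certain, and further weight behind it only improves the belief. Since Proposition 3 applies to $\varphi^1$, we conclude that $b_t-p(\tilde x_t)\to0$ in probability, and hence in mean. Together with (18), this completes the proof. ■
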